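# Asynchronous Multi-Agent Reinforcement Learning with General Function Approximation and Polylogarithmic Communication per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ agents that learn a common Markov decision process (MDP) of horizon $H$ over $K$ episodes and contact a server asynchronously. For value classes with Eluder dimension $d$ and covering number $N$, the best earlier algorithm has leading regret $\widetilde O(H^2\sqrt{Kd\log N})$ and uses $\widetilde O(HM^2d)$ communication rounds. We give an algorithm, Async-Replay, with the same leading regret and only $\widetilde O(M)$ rounds. It needs only realizability and Bellman completeness, and it works for every participation sequence fixed in advance. A lower bound shows that these two guarantees are jointly optimal in $H,d,K,M$, up to logarithms, when $\log N\asymp d$ and $M,K$ are large. It also shows that $\widetilde O(M)$ rounds are insufficient if participation may react to the agents' behavior.

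## 1 Introduction

Agents that face the same environment learn faster by pooling their experience. When their availability is irregular, each agent should be able to contact the server without involving the others. He et al. [2022] and Min et al. [2023] studied this protocol for linear models. Anonymous [2024], cited below as [A24], extended it to general function classes.

These algorithms communicate whenever an agent's data has noticeably reduced its uncertainty. In [A24], uncertainty can shrink $\widetilde O(Hd)$ times, and each time costs $O(M^2)$ rounds. We show that almost all of this cost is avoidable. A few agents can try each new exploration policy, while the bulk of the data comes from replaying older policies.

The contributions are as follows.

- We reduce the communication bound of [A24, Theorem 5.1] from $\widetilde O(HM^2d)$ to $\widetilde O(M)$ and keep its leading regret term. The bonus oracle and the covering number of the bonus class are no longer needed.
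- We prove that $B$ communication rounds force regret $\widetilde\Omega\big(H^2d\sqrt{MK/(B+H^2)}\big)$ on a class with $\log N\asymp d$. This matches the upper bound at $B=\widetilde\Theta(M)$ when $M\ge H^2$.
- We give a scheduler that runs a procedure with batch sizes $n_1,n_2,\dots$ in about $(\sum_i\sqrt{n_i})^2$ episodes and $\widetilde O(M)$ rounds. We also give an exploration procedure for which this quantity has the order of the usual single-agent sample complexity.

The result has three costs. The participation sequence must be fixed in advance, which we show cannot simply be dropped. The regret has a lower-order term polynomial in $H,d,\log N$, which a variant removes using $\widetilde O(HMd)$ rounds. Finally, the algorithm enumerates a cover of the class, so it is not computationally efficient.

**Notation.** We write $x_+=\max\{x,0\}$. The letter $C$ stands for sufficiently large absolute constants, and $\widetilde O$ hides powers of $\log(2K/\delta)$.

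## 2 Related Work

### 2.1 Multi-Agent Bandits

Wang et al. [2020] showed that a speedup requires $\Omega(M)$ communication. He et al. [2022] obtained $\widetilde O(dM^2)$ rounds for asynchronous linear bandits. Amani et al. [2023] used stochastic contexts to reduce communication in the synchronous setting. We do not address the bandit theorem of [A24], whose decision sets are adversarial.

### 2.2 Multi-Agent RL

Table 1 lists the closest guarantees. Min et al. [2023] also proved an $\Omega(dM)$ communication lower bound. Their model does not require identically distributed initial states. The MDP model of [A24] does, and we use this property to get below $dM$.

| Work | Class | Leading regret | Rounds | Asynchronous |
|---|---|---|---|---|
| Dubey and Pentland [2021] | linear | $d^{3/2}H^2\sqrt K$ | $dHM^3$ | no |
| Liang et al. [2026] | linear | $d^{3/2}H^2\sqrt K$ | $dM(M+H)$ | no |
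| Min et al. [2023] | linear | $d^{3/2}H^2\sqrt K$ | $dHM^2$ | yes |
| [A24] | general | $H^2\sqrt{Kd\log N'}$ | $dHM^2$ | yes |
| Theorem 4.1 | general | $H^2\sqrt{Kd\log N}$ | $M$ | yes |

*Table 1. Logarithms are omitted, and one synchronization counts as $M$ rounds. The number $N'\ge N$ also covers the bonus class.*

### 2.3 General Function Approximation

The Eluder dimension is due to Russo and Van Roy [2013]. Our elimination step is the confidence set of GOLF [Jin et al., 2021], and the value decomposition is from Jiang et al. [2017]. Xiong et al. [2023] obtained $\widetilde O(Hd)$ policy switches for a single agent. Dong et al. [2020] limited regret by evaluating policies at increasing precision.

Exponential weights on Bellman errors were studied by Agarwal and Zhang [2022], Foster et al. [2023] and Liu et al. [2025]. Our update instead combines a reference function, as in variance-reduced value iteration [Sidford et al., 2018], with a minimum-distance estimate [Yatracos, 1985]. The replay schedule follows the binary counter of Bentley and Saxe [1980]. Randomized contact times are familiar from distributed tracking [Huang et al., 2012].

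## 3 Preliminaries

### 3.1 Multi-Agent Episodic MDPs

We use the model of [A24]. The MDP has transition kernels $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$. In episode $k$, agent $m_k$ plays a policy $\pi_k$ from an initial state $s_1^k$, drawn independently from a fixed unknown law. Unless stated otherwise, $m_1,\dots,m_K$ is an arbitrary unknown sequence fixed in advance. The regret is

$$\mathrm{Reg}(K)=\sum_{k\le K}\big[V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big].$$

The learner knows classes $\mathcal F_h$ of functions from state-action pairs to $[0,H]$. For $f=(f_1,\dots,f_H)$, let $V_{f,h}(s)=\max_af_h(s,a)$ and $V_{f,H+1}=0$, and let $\pi_f$ be the greedy policy. Put $\mathcal T_hf_{h+1}=r_h+\mathbb P_hV_{f,h+1}$.

**Assumption 3.1.** For every $h$, $Q_h^*\in\mathcal F_h$ and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$.

### 3.2 Eluder Dimension and Covering Number

A sequence $z_1,\dots,z_n$ is *$\alpha$-independent* for $\mathcal F_h$ if, for each $k$, some $g\in\mathcal F_h-\mathcal F_h$ has $|g(z_k)|>\alpha$ and $\sum_{i<k}g(z_i)^2\le\alpha^2$. The Eluder dimension $\dim_E(\mathcal F_h,\alpha_0)$ is the greatest length of such a sequence over all $\alpha>\alpha_0$.

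Let $d\ge1$ bound every $\dim_E(\mathcal F_h,1/K)$. Let $\mathcal G_h\subseteq\mathcal F_h$ be a sup-norm $1/K$-cover of size at most $N$, where $N\ge3$, and let $\mathcal G=\prod_h\mathcal G_h$.

### 3.3 Communication Protocol

After its episode, the active agent may exchange messages with the server. Each exchange is one communication round, whatever its size. The server cannot start an exchange, and agents do not observe the global episode index.

## 4 Multi-Agent Reinforcement Learning

In the algorithm and its analysis, rewards and functions are divided by $H$, so values lie in $[0,1]$. The theorems use the original scale. Write $z_h=(s_h,a_h)$ and

$$\mathrm{td}_h(f)=f_h(z_h)-r_h-V_{f,h+1}(s_{h+1}),\qquad \mathcal E_hf=f_h-\mathcal T_hf_{h+1}.$$

Let $J(\pi)$ be the expected return of $\pi$, let $J^*$ be the optimal expected return, and call $J^*-J(\pi)$ the *gap* of $\pi$. Set

$$v(f)=\mathbb E V_{f,1}(s_1),\quad \iota=\lceil C\log(2K/\delta)\rceil,\quad \beta=\log N+\iota,\quad \Lambda=H^2d\beta .$$

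### 4.1 Algorithm: Async-Replay

The server keeps a default policy $\bar\pi$, initially arbitrary, and two numbers, initially $\underline v=0$ and $\epsilon=1/16$. While $\epsilon\ge\sqrt{\Lambda/K}$, it runs a *phase*, which executes the procedure Search$(\underline v+8\epsilon,\epsilon)$ of Section 4.2.

Search returns either a policy or the verdict LOW. A returned policy replaces $\bar\pi$, and then $\underline v$ increases by $4\epsilon$. In both cases $\epsilon$ is then multiplied by $3/4$.

Search requests its data in *batches*. A batch is a list of policies, each to be run for one episode. Lemma A.4 gives deterministic bounds $G$ on the number of batches and $R$ on the sum of the square roots of their sizes. The phase uses

$$L=\lceil R^2/M\rceil+G,\qquad p=1/(4L).$$

The rate $p$ is nonincreasing across phases and is set to $0$ after the last one.

**Part I: Local Exploration.** Agent $m$ stores a default policy and a rate $p_m$, initially those of the first phase. It may also hold a *job*. When active in episode $k$, it does the following.

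1. It plays the next episode of its job, or its default policy if it has no job.
2. If the job is now complete, it reports the result.
3. It draws $U_k$ uniformly from $[0,1]$. If $U_k<p_m$, it contacts the server and stores the current $\bar\pi$ and $p$. If also $U_k<p$, it drops any unfinished job and takes a uniformly random job of the current stage.

**Part II: Server Updates.** A phase is divided into *stages*. Each stage offers $g$ jobs of $\ell$ episodes each. Let $n$ be the size of the pending batch.

- If $n\ge L/M$, the batch is cut into $g=\lceil n/\ell\rceil$ jobs, where $\ell=\lceil\sqrt{nL/M}\rceil$.
- If $n<L/M$, there is one *local job*, with $\ell=\lfloor2L/M\rfloor$. Its holder downloads the state of Search and continues the procedure alone. It stops once it has used at least $L/M$ episodes in completed batches, or the next batch has size at least $L/M$, or Search returns. Its report is the new state.

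Jobs are padded to exactly $\ell$ episodes with the default policy. The server accepts the first report of each job and ignores later ones. The stage ends when all $g$ jobs have been reported.

### 4.2 The Search Procedure

Let $S_0=\lceil C\iota^4Hd\rceil$, and let $T$ be the least power of two that is at least $\min\{S_0,64H\beta\}$. Set

$$w=\lceil S_0/T\rceil,\quad S=wT,\quad \lambda=\iota+\frac{H\beta}T,\quad \omega=\frac1{64w\iota},$$

$$P=\frac{CH\beta}\omega,\quad \eta^2=\frac\beta{P^4\lambda T},\quad n_0=\Big\lceil\frac{CH^2\beta}{\eta^2}\Big\rceil,\quad \Xi=S^2n_0 .$$

Considering $w=1$ and $w\ge2$ separately gives

$$S=\widetilde O(Hd),\quad \lambda T=\widetilde O(H\beta),\quad P=\widetilde O(H(d+\beta)),\quad \Xi=\widetilde O(H^9(d+\beta)^7).\tag{1}$$

Search maintains a candidate set $\mathcal C\subseteq\mathcal G$ and weights $W$. It updates them with two subroutines.

**Filter$(Z)$** takes a list $Z$ of trajectories. It deletes $f$ from $\mathcal C$ if, for some $h$ and some $g\in\mathcal G_h$,

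$$\sum_Z\Big[\mathrm{td}_h(f)^2-\big(g(z_h)-r_h-V_{f,h+1}(s_{h+1})\big)^2\Big]>C\beta .$$

**Reweight$(\pi,\Delta,\kappa)$** takes two fresh samples, each of $n=\lceil32\kappa(\Delta^{-2}+P^2/\Delta)\rceil$ trajectories of $\pi$. It applies Filter to the first sample and then fixes any $\bar f\in\mathcal C$. Let $\widehat{\mathbb E}$ be the mean over the first sample, and let $\mathcal D_h=\mathcal G_h-\mathcal G_h$. For $f\in\mathcal C$, let $\hat x_{f,h}$ minimize, over $g\in\mathcal D_h$,

$$\max_{g',g''\in\mathcal D_h}\Big|\widehat{\mathbb E}\Big[\mathrm{sign}(g'-g'')(z_h)\big(g(z_h)-(V_{f,h+1}-V_{\bar f,h+1})(s_{h+1})\big)\Big]\Big|.\tag{2}$$

Let $\phi_{f,h}$ be $f_h-\bar f_h-\hat x_{f,h}$ clipped to $[-P\Delta,P\Delta]$. With $\mu=16\kappa/(n\Delta^2)$, multiply $W(f)$ by

$$\exp\Big(-\mu\sum_{\text{second sample}}\ \sum_h\big(\phi_{f,h}(z_h)+\mathrm{td}_h(\bar f)\big)^2\Big).$$

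**Search$(\theta,\epsilon)$** first runs $\bar\pi$ for $\lceil\beta/\epsilon^2\rceil$ episodes and forms the empirical estimates $\hat v(f)$. It sets $\mathcal C=\{f:\hat v(f)\ge\theta\}$, $W\equiv1$ and $Z=\varnothing$. It then performs iterations $t=1,\dots,T$.

1. *Draw.* Draw $w$ functions independently from $\mathcal C$, with probabilities proportional to $W$.
2. *Evaluate.* Go through the scales $\Delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$ in decreasing order, with one batch per scale. For each draw $f$ that has no scale yet, run $\pi_f$ for $\lceil\iota/\Delta^2\rceil$ episodes. Give it scale $\Delta$ if its mean return is below $\theta-3\Delta$. If some draw ends with no scale, return its policy.
3. *Probe and repair.* In one batch, run each of the $w$ policies $n_0$ times. Repeat the following *repair* while there are $h$, $f,f'\in\mathcal C$ and one of these policies $\pi$ for which the sample mean of $(V_{f,h}-V_{f',h})_+^2(s_h)$ exceeds $\eta^2$. Run $n_0$ episodes that follow $\pi$ before step $h$ and $\pi_f$ from step $h$ on, add them to $Z$, and apply Filter$(Z)$.
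4. *Replay.* Let $b(t)$ be the largest power of two dividing $t$. For each draw $f$ of the iterations in $(t-b(t),t]$, with scale $\Delta$, apply Reweight$(\pi_f,\Delta,\lambda b(t))$. All these samples are requested in one batch and processed in turn.

Search returns LOW if $\mathcal C$ becomes empty, if more than $S$ repairs are called for, or if all $T$ iterations finish.

**Plain variant.** Take $w=1$ and $T=S_0$. Replace Steps 3 and 4 by the following: run $\pi_f$ for $\lceil H\beta/\Delta^2\rceil$ episodes, add them to $Z$, and apply Filter$(Z)$. Use $L=\lceil n_{\max}/M\rceil$, where $n_{\max}=\lceil H\beta/\epsilon^2\rceil$.

### 4.3 Theoretical Results

**Theorem 4.1.** *Under Assumption 3.1, for every fixed participation sequence, each of the following holds with probability at least $1-\delta$.*

*(i) Async-Replay uses $\widetilde O(M)$ communication rounds and has*

$$\mathrm{Reg}(K)=\widetilde O\Big(H^2\sqrt{Kd\log N}+H^2dM+H^{10}(d+\log N)^7\Big).$$

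*(ii) The plain variant uses $\widetilde O(HMd)$ rounds and satisfies the same regret bound without the last term.*

The last term is dominated once either $K$ or $M$ exceeds a fixed polynomial in $H,d,\log N$.

*Remark 4.2.* The additive regret term stated in [A24] is $\widetilde O(H^2d)$, but a term linear in $M$ is unavoidable in this protocol. Take $H=1$, one state, and two actions with rewards $(1,0)$ or $(0,1)$, and let each agent act once. No agent can download anything before acting, so one of the two instances has expected regret at least $M/2$. The bound of He et al. [2022] has a corresponding term of order $dM$.

**Theorem 4.3.** *Let $H\ge4$ be even, $K\ge M$, $\nu=\lceil18\log(8HMK)\rceil$ and $d\ge8\nu$. There are classes with $|\mathcal F_h|\le2^d$ and $\dim_E(\mathcal F_h,1/K)=O(d\log(HK))$, and a family of MDPs satisfying Assumption 3.1, with the following property. Suppose that on each MDP of the family an algorithm uses at most $B$ rounds with probability at least $1/2$.*

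*(i) Under round-robin participation, its expected regret on some MDP of the family is*

$$\Omega\Big(\min\Big\{HK,\ \frac{H^2d}\nu\sqrt{\frac{MK}{B+H^2}}\Big\}\Big).$$

*(ii) If $B<HM/8$ and participation may depend on past trajectories and communication times, its expected regret can be forced to be $\Omega(\min\{HK,\ Hd\sqrt{MK}/\nu\})$.*

*Remark 4.4.* Take $M\gg H^2$ and $K$ large. By part (i), no algorithm with $\widetilde O(M)$ rounds improves the leading term of Theorem 4.1 on this family beyond logarithms. Conversely, attaining that term takes $\widetilde\Omega(M)$ rounds. By part (ii), it takes $\Omega(HM)$ rounds under reactive participation.

## 5 Proof Sketch

### 5.1 Regret Upper Bound

Search tests whether $J^*$ is roughly at least $\theta$. If it is, the Eluder dimension allows only $\widetilde O(Hd)$ poor draws that fit all earlier policies. It therefore suffices to show that many draws fit those policies.

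Recent policies have been replayed too little for a uniform confidence bound. However, a random draw can fit them badly only if the total weight has recently fallen, and the log-weight can fall by only about $H\log N$ overall.

This argument needs a weight update whose overhead is much smaller than $\log N$. Step 3 makes the candidates' value functions roughly agree. The differences of their Bellman backups are then easy to estimate, so all candidates can be scored against one common target.

### 5.2 Communication Cost

A batch of size $n$ takes about $\sqrt{nML}$ episodes and $\sqrt{nM/L}$ rounds. With $ML\approx R^2$, a phase thus takes about $R^2$ episodes and $M$ rounds. The replay batch of iteration $t$ has size proportional to $b(t)^2$, and $\sum_tb(t)=O(T\log T)$. This gives $R^2\approx\Lambda/\epsilon^2$.

## 6 Conclusions

For participation fixed in advance, polylogarithmically many rounds per agent on average suffice for the leading regret term of [A24], and the resulting pair of bounds is tight. Reducing the lower-order terms and finding an oracle-efficient algorithm remain open. Our local jobs may also expose other agents' data, which [A24] avoids. Remark C.1 removes this exposure using $\widetilde O(M+Hd)$ rounds.

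## References

- A. Agarwal, T. Zhang. Non-linear reinforcement learning in large action spaces. COLT, 2022.
- S. Amani, T. Lattimore, A. György, L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.
- Anonymous. Asynchronous multi-agent reinforcement learning with general function approximation. NeurIPS submission, 2024.
- J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT, 2020.
- A. Dubey, A. Pentland. Provably efficient cooperative multi-agent reinforcement learning with function approximation. arXiv:2103.04972, 2021.
- D. Foster, N. Golowich, J. Qian, A. Rakhlin, A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. NeurIPS, 2023.
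- J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022.
- Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS, 2012.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman Eluder dimension. NeurIPS, 2021.
- Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
- H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
- Y. Min, J. He, T. Wang, Q. Gu. Cooperative multi-agent reinforcement learning: asynchronous communication and linear function approximation. ICML, 2023.
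- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- A. Sidford, M. Wang, X. Wu, Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning. ICLR, 2020.
- N. Xiong, Z. Wang, Z. Yang. A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468, 2023.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.

## A Proof of Theorem 4.1

We assume $K\ge\max\{M,256\Lambda\}$, and in part (i) also $K\ge\Xi$. Otherwise the agents play a fixed policy without communicating, and the regret bound is trivial. Under these assumptions $\epsilon\ge K^{-1/2}$, and both $1+\log_2T$ and the number of scales are at most $\iota$.

"With high probability" (w.h.p.) means with failure probability at most $K^{O(1)}e^{-\iota}$. We use only $K^{O(1)}$ such events, so the total failure probability is at most $\delta$. In the statistical lemmas, a run is stopped before any batch that would take it beyond $K$ episodes.

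Fix $f^\circ\in\mathcal G$ within $1/K$ of $Q^*$. Then $|\mathcal E_hf^\circ|\le2/K$. Define

$$\psi_u(x)=\min\{x^2,|x|^u\},\qquad \mathcal L_{\pi,\Delta}(f)=\sum_h\mathbb E_\pi\psi_1\big(\mathcal E_hf(z_h)/\Delta\big).$$

### A.1 Auxiliary Lemmas

These five lemmas are proved in Appendix C.

**Lemma A.1.** *Let $Z$ consist of at most $K$ trajectories from adaptively chosen policies $\pi^j$. W.h.p., Filter$(Z)$ does not delete $f^\circ$, and every surviving $f$ has $\sum_j\mathbb E_{\pi^j}(\mathcal E_hf)^2=O(\beta)$ for all $h$.*

**Lemma A.2.** *Let $u\in\{1,2\}$, $a\ge1$ and $K^{-1/2}\le\Delta\le1$. Suppose that $f^1,\dots,f^n\in\mathcal G$ and policies $\pi^1,\dots,\pi^n$ satisfy, for every $k$,*

$$\sum_h\mathbb E_{\pi^k}|\mathcal E_hf^k/\Delta|^u\ge1,\qquad\sum_{i<k}\sum_h\mathbb E_{\pi^i}\psi_u(\mathcal E_hf^k/\Delta)\le a .$$

*Then $n\le16\iota^2aHd$.*

**Lemma A.3.** *Let $\kappa\le\lambda T$ and $f^\circ\in\mathcal C$. Suppose that $\mathbb E_\pi(V_{f,h}-V_{f',h})^2(s_h)\le5\eta^2$ for all $h$ and all $f,f'\in\mathcal C$. Let $X(f)$ be the factor by which Reweight$(\pi,\Delta,\kappa)$ multiplies $W(f)/W(f^\circ)$. W.h.p. over the first sample, $f^\circ$ survives and every survivor satisfies*

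$$\mathbb E[X(f)\mid\text{first sample}]\le\exp\big(\omega-\kappa\mathcal L_{\pi,\Delta}(f)\big).$$

To account for regret, give each requested episode a *label*. The label is $16\epsilon$ in the initial batch, $1$ in Step 3, and $16\Delta$ for an evaluation or replay at scale $\Delta$. A label is *valid* if it bounds the gap of the policy played. A procedure has *budget* $(G,R,\Gamma)$ if every run has at most $G$ batches, their sizes satisfy $\sum\sqrt n\le R$, and the labels sum to at most $\Gamma$.

**Lemma A.4.** *Search has a budget with*

$$G=\widetilde O(Hd),\qquad R^2=\widetilde O(\Lambda/\epsilon^2+\Xi/\epsilon),\qquad\Gamma=\widetilde O(\Lambda/\epsilon+\Xi).$$

*The plain variant has a budget with $G=\widetilde O(Hd)$, $R=G\sqrt{n_{\max}}$ and $\Gamma=\widetilde O(\Lambda/\epsilon)$. The hidden factors do not depend on $\epsilon$.*

**Lemma A.5.** *Consider a phase whose procedure has budget $(G,R,\Gamma)$ and batches of size at most $ML$. Put $\rho=1+R/\sqrt{ML}+G/L$. The accepted reports are distributed as a run of the procedure. W.h.p.:*

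- *the phase lasts $O(\iota\rho ML)$ episodes;*
- *jobs are handed out $O(\iota\rho M)$ times;*
- *if all labels are valid, the non-padding episodes of these jobs have total gap $O(\iota^2\Gamma+\iota\rho M)$.*

### A.2 The Dyadic Replay Scheme

**Lemma A.6.** *For both versions of Search, w.h.p., a returned policy has $J(\pi)\ge\theta-4\epsilon$, and LOW is returned only if $J^*\le\theta+2\epsilon$.*

*Proof.* By Hoeffding's inequality, w.h.p. every $\hat v(f)$ is accurate to $\epsilon$, and every mean return at scale $\Delta$ is accurate to $\Delta$. By Lemma D.2, w.h.p. each sample mean $\hat y$ in Step 3 and its expectation $y$ satisfy

$$y\le2\hat y+\eta^2/2,\qquad\hat y\le2y+\eta^2/2.\tag{3}$$

Call a violation of these statements, or of the events in Lemmas A.1 and A.3, a *failure*.

Without a failure, a returned policy has $J(\pi)\ge\theta-4\epsilon$. If $f^\circ$ is not initially in $\mathcal C$, then $J^*\le v(f^\circ)+1/K\le\theta+2\epsilon$. So we condition on $f^\circ\in\mathcal C$ and show that LOW is not returned. Lemma A.1 keeps $\mathcal C$ nonempty.

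Number the draws $f^1,f^2,\dots$. Let $\pi^k$ and $\Delta_k$ be their policies and scales, and put $\mathcal L_k=\mathcal L_{\pi^k,\Delta_k}$. Lemma D.3 gives

$$\sum_h\mathbb E_{\pi^k}|\mathcal E_hf^k|\ge v(f^k)-J(\pi^k)\ge(\theta-\epsilon)-(\theta-2\Delta_k)\ge\Delta_k.\tag{4}$$

In the plain variant, Lemma A.1 gives $\sum_{i<k}\mathcal L_i(f^k)=O(1)$. Applying Lemma A.2 to each scale bounds the number of draws with a scale by $O(\iota^3Hd)<S_0$. Hence a policy is returned. The rest of the proof concerns the main version.

**Repairs.** If $(\pi,h,f,f')$ calls for a repair, then (3) gives $\mathbb E_\pi(V_{f,h}-V_{f',h})_+^2\ge\eta^2/4$. Let $\pi'$ be the repair policy. Lemma D.3 and Cauchy–Schwarz give

$$\eta^2/4\le2H\sum_j\mathbb E_{\pi'}\big[(\mathcal E_jf)^2+(\mathcal E_jf')^2\big].$$

So one of $f,f'$ meets the first condition of Lemma A.2 with $u=2$ and $\Delta^2=\eta^2/(16H)\ge1/K$. That function passed Filter on all earlier repairs, so it meets the second condition with $a=O(1+H\beta/(n_0\Delta^2))=O(1)$. Thus only $O(\iota^2Hd)\le S$ repairs are called for.

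When Step 3 ends, (3) gives the hypothesis of Lemma A.3 for the new policies. It remains true as $\mathcal C$ shrinks.

**The potential.** Define

$$u(f)=\mathbf 1\{f\in\mathcal C\}\,\frac{W(f)}{W(f^\circ)}\,e^{-\omega j},$$

where $j$ counts the calls of Reweight so far. Set $u\equiv0$ after a failure or an early return. Let $u_t$ be its value before iteration $t$, let $u_{T+1}$ be its final value, and put $\Phi_t=\sum_fu_t(f)$. While $\Phi_t>0$, the draws of iteration $t$ have law $u_t/\Phi_t$.

By Lemma A.3, each $u(f)$ is a supermartingale. So w.h.p. $\Phi_t\le e^\iota\Phi_s$ for all $s\le t$.

There are at most $w\sum_tb(t)\le w\iota T$ calls of Reweight. If all $T$ iterations finish without a failure, then $\Phi_{T+1}\ge u_{T+1}(f^\circ)\ge e^{-T/64}$, and hence

$$\log(\Phi_1/\Phi_{T+1})\le H\log N+T/64.\tag{5}$$

We show that w.h.p. this outcome is contradictory.

**Earlier iterations.** Let $\mathcal L^{(s)}$ be the sum of $\mathcal L_i$ over the draws replayed in iteration $s$. Let $f^k$ be a draw of iteration $t>s$. Conditionally on the start of iteration $s$, Lemma A.3 gives

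$$\mathbb E\big[\Phi_te^{\lambda b(s)\mathcal L^{(s)}(f^k)}\big]=\mathbb E\sum_fu_t(f)e^{\lambda b(s)\mathcal L^{(s)}(f)}\le\Phi_s .$$

The intervals $(s-b(s),s]$ with $s<t\le s+b(s)$ partition $\{1,\dots,t-1\}$. By Markov's inequality, w.h.p. every draw $f^k$ of iteration $t$ therefore satisfies

$$\sum_{i\text{ drawn before iteration }t}\mathcal L_i(f^k)\le a_t:=\sum_{s:\ s<t\le s+b(s)}\frac{\log(\Phi_s/\Phi_t)+\iota}{\lambda b(s)} .$$

Fix a power of two $b\le T/2$ and $1\le j\le b$. The intervals $[s,s+j]$ for $s=b,3b,\dots,T-b$ are disjoint. They leave at most $T$ complementary intervals in $[1,T+1]$, and on each of these $\log\Phi$ rises by at most $\iota$. By (5),

$$\sum_s\big[\log(\Phi_s/\Phi_{s+j})+\iota\big]\le H\beta+2\iota T\le2\lambda T .$$

Dividing by $\lambda b$ and summing over $j$ and $b$ gives $\sum_ta_t\le2\iota T$. Since $a_t\ge0$, at least half of the iterations have $a_t\le4\iota$.

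**The same iteration.** Say that draw $k$ *collides* if the sum of $\mathcal L_i(f^k)$ over the earlier draws $i$ of its own iteration exceeds $1$. There are no collisions if $w=1$. If $w\ge2$, then $T\ge64H\beta$.

Let $q_t$ be the probability, under the sampling law of iteration $t$, of the set

$$\Big\{f:\sum_{i\text{ in iteration }t}\mathcal L_i(f)>1\Big\},$$

where $\mathcal L_i=0$ for a draw with no scale. The pairs $(f^i,\Delta_i)$ of an iteration are conditionally independent. If we reveal them one at a time, each conditional collision probability is at most $q_t$. By Lemma D.2, w.h.p. there are at most $2w\sum_tq_t+2\iota$ collisions.

Every draw is replayed in its own iteration with $\kappa\ge1$. Given the draws and their scales,

$$\mathbb E\Phi_{t+1}\le(1-q_t+q_t/e)\Phi_t\le e^{-q_t/2}\Phi_t .$$

So w.h.p. $\Phi_{T+1}e^{\sum_tq_t/2}\le e^\iota\Phi_1$. With (5), this gives $\sum_tq_t\le2(H\beta+T/64)\le T/16$. There are thus at most $S/4$ collisions.

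**Conclusion.** At least $S/4$ draws satisfy $\sum_{i<k}\mathcal L_i(f^k)\le5\iota$. By (4) and Lemma A.2, at most $80\iota^3Hd$ of them have any given scale. Hence $S\le320\iota^4Hd$, which contradicts $S\ge S_0$. ∎

### A.3 Proof of Regret Upper Bound

By Lemmas A.5 and A.6 and induction over the $O(\iota)$ phases, w.h.p.

$$\underline v\le J(\bar\pi)\le J^*\le\underline v+16\epsilon$$

holds throughout. In particular, $J^*\le\theta+8\epsilon$ in every phase.

W.h.p. all mean returns are accurate, including those computed in discarded local jobs. A policy evaluated at a scale $\Delta\le1/2$ has passed scale $2\Delta$. It therefore has $J(\pi)\ge\theta-8\Delta$ and gap at most $16\Delta$. For $\Delta>1/2$ this gap bound is trivial. So all labels are valid.

After a phase ends, an agent that holds its default policy also holds its rate $p$. W.h.p. that agent contacts the server within $4\iota L$ of its own episodes. The default policy of a phase is thus played $O(\iota\rho ML)$ times in all. The total gap attributable to the phase is

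$$\widetilde O(\epsilon\rho ML+\Gamma+\rho M).\tag{6}$$

In part (i), $\rho\le3$ and $R^2\le ML\le R^2+M(G+1)$. By Lemma A.4, (6) is $\widetilde O(\Lambda/\epsilon+HdM+\Xi)$.

In part (ii), $\rho\le1+2G$ and $n_{\max}\le ML\le n_{\max}+M$. So (6) is $\widetilde O(\Lambda/\epsilon+HdM)$.

The terms $\Lambda/\epsilon$ sum to $O(\sqrt{\Lambda K})$ over the phases. The final default policy contributes at most $16\sqrt{\Lambda K}$.

The regret of an episode lies in $[0,1]$, and its conditional mean is the gap of the policy played. Lemma D.2 therefore bounds the regret by twice the total gap plus $2\iota$. Multiplying by $H$ and using (1) gives both regret bounds.

### A.4 Proof of Communication Cost

Each job handed out causes one contact and at most one report. Any other contact has $p\le U_k<p_m$ and replaces an outdated rate. This happens at most once per agent for each change of $p$. By Lemma A.5, each phase thus accounts for $O(\iota\rho M)$ rounds. The total is $\widetilde O(M)$ in part (i) and $\widetilde O(HMd)$ in part (ii). ∎

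## B Proof of Theorem 4.3

### B.1 The Hard Instances

Let $D=H/2$ and $0<\epsilon\le1/4$. The states are $x,+,-$, and every episode starts at $x$. The actions are $\{\pm1\}^d$. Draw $\vartheta_1,\dots,\vartheta_D$ independently and uniformly from $\{\pm1\}^d$.

The states $\pm$ are absorbing, and so is $x$ after step $D$. Rewards vanish up to step $D$. Afterwards they are $1/2$, $1$ and $0$ at $x$, $+$ and $-$ respectively.

At state $x$ and step $h\le D$, let $u$ be the fraction of coordinates where the action differs from $\vartheta_h$.

- If $u\le1/8$, the action *passes*. The next state is $x$ with probability $1-2\epsilon u$, and $-$ otherwise.
- If $u>1/8$, the next state is $+$ with probability $1/2-\epsilon u$, and $-$ otherwise.

In both cases $Q_h^*(x,a)=D(1/2-\epsilon u)$. Let $\mathcal F_h$ consist of the functions $Q_h^*$ of all instances. They share the same state values, so Assumption 3.1 holds.

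Differences of these functions are linear in a $d$-dimensional feature of norm at most $1$, with parameter norm at most $H$. Such classes have $\alpha$-Eluder dimension $O(d\log(2+H/\alpha))$ [Russo and Van Roy, 2013].

An action at $x$ loses $D\epsilon u$ in value and leaves $x$ with probability at most $8u$. Therefore

$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{D\epsilon}8\,\mathbb E[\text{number of episodes that leave }x].\tag{7}$$

**Lemma B.1.** *Let $\vartheta$ be uniform on $\{\pm1\}^d$. A learner makes at most $2n$ adaptive queries and receives a Bernoulli$(1/2-\epsilon u)$ answer to each. If $12n\epsilon^2\nu^2\le d^2$, then each query passes with probability at most $2e^{-\nu/18}$.*

*Proof.* Fix a set $I$ of $\nu$ coordinates. Let $\mathbb P_0$ be the law obtained when mismatches in $I$ are not counted. All means lie in $[1/4,1/2]$ and change by at most $\epsilon\nu/d$. So the likelihood ratio has second moment at most $(1+6\epsilon^2\nu^2/d^2)^{2n}\le e$ under $\mathbb P_0$.

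Under $\mathbb P_0$, a given query agrees with $\vartheta$ on $I$ with probability $2^{-\nu}$. By Cauchy–Schwarz, the true probability is at most $2\cdot2^{-\nu/2}$.

A passing query agrees with $\vartheta$ on a uniformly random $I$ with probability at least $(3/4)^\nu$, since $\nu\le d/8$. Hence it passes with probability at most $2(8/9)^{\nu/2}\le2e^{-\nu/18}$. ∎

### B.2 Proof of the Lower Bounds

Suppose no agent is active more than $n$ times, and set $\epsilon=\min\{1/4,\ d/(\nu\sqrt{12n})\}$. Let $t_h$ be the episode of the $n$-th visit to $x$ at step $h$, or $\infty$ if there is none.

Let $E$ be the following event. For every $h\le D$, each passing action at step $h$ is played by an agent that has already communicated at the end of some episode $k\ge t_h$. We claim that $\mathbb P(E)\ge3/4$.

Fix $h$ and an agent $m$. A learner that knows the other $\vartheta_{h'}$ can simulate the whole system through episode $t_h$, using the queries of Lemma B.1 at step $h$. It can then simulate agent $m$ alone until its next communication, for at most $\min\{n,K\}$ episodes. This takes at most $2\min\{n,K\}$ queries, and the simulation is exact until a query passes. A union bound over $h$, $m$ and the queries gives

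$$\mathbb P(E^c)\le4DMKe^{-\nu/18}\le1/4 .$$

Suppose that $E$ holds and $t_D\le K$. Then $t_1<\dots<t_D$. Every visit to $x$ at step $h+1$ up to episode $t_{h+1}$ is made by an agent that has communicated during $[t_h,t_{h+1})$. Let $c_h$ be the number of rounds in this interval.

**Part (i).** Take $n=\lceil8(B+H^2)K/(MD^2)\rceil$, which is at least $\lceil K/M\rceil$. After communicating in $[t_h,t_{h+1})$, an agent plays at most $(t_{h+1}-t_h)/M$ episodes up to $t_{h+1}$. So $c_h(t_{h+1}-t_h)\ge Mn$. By Cauchy–Schwarz,

$$K\sum_{h<D}c_h\ge(D-1)^2Mn>BK .$$

**Part (ii).** Take $n=\lceil2K/M\rceil$. The schedule uses only agents with fewer than $n$ past episodes, and at least $M/2$ such agents always exist. Among them it prefers one that has not communicated since the latest $t_h$ reached. A visit to $x$ at step $h+1$ then requires $c_h\ge M/2$. Hence $\sum_{h<D}c_h\ge HM/8>B$.

In both parts, with probability at least $1/4$, the event $E$ holds and at most $B$ rounds are used. Then $t_D=\infty$, no action passes at step $D$, and every episode leaves $x$. By (7), the expected regret averaged over the instances is at least $KD\epsilon/32$. Substituting $\epsilon$ and $n$ proves the theorem. ∎

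## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma A.1

Fix $h$, $f_{h+1}$ and $g\in\mathcal G_h$. Put $y=r_h+V_{f,h+1}(s_{h+1})$, $x=\mathcal T_hf_{h+1}$ and

$$Y_g=(g(z_h)-y)^2-(x(z_h)-y)^2 .$$

Then $|Y_g|\le4$, $\mathbb EY_g=\mathbb E(g-x)^2$ and $\mathbb EY_g^2\le16\,\mathbb EY_g$. Write $A_g=\sum_j\mathbb E_{\pi^j}(g-x)^2$. By Lemma D.1 and a union bound over $HN^2$ choices, w.h.p.

$$\Big|\sum_ZY_g-A_g\Big|\le A_g/2+O(\beta).$$

The statistic in Filter is $\sum_Z(Y_{f_h}-Y_g)$. For $f=f^\circ$ we have $A_{f_h}\le4/K$, so the statistic is $O(\beta)$ and lies below the threshold. For a surviving $f$, completeness provides $g$ with $A_g\le1/K$. It follows that $A_{f_h}=O(\beta)$. ∎

### C.2 Proof of Lemma A.2

Fix $h$ and $\alpha\ge\Delta/(2H)$. On the original scale this level is $H\alpha>1/K$, so $\alpha$-independent sequences have length at most $d$. Put

$$g_k=\mathcal E_hf^k,\quad \kappa=(\alpha/\Delta)^u,\quad q_k=\mathbb P_{\pi^k}(|g_k(z_h)|>\alpha),\quad y_k=\min\{1,\kappa q_k\}.$$

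By completeness, $g_k\in\mathcal F_h-\mathcal F_h$.

Let $\sigma=1/(4\iota a)$. Select each index $k$ independently with probability $\sigma y_k$. For each selected $k$, draw $z^k$ from the step-$h$ law of $\pi^k$ conditioned on $|g_k|>\alpha$. Delete $k$ if the sum of $g_k(z^i)^2$ over the selected $i<k$ exceeds $\alpha^2$. The remaining points are $\alpha$-independent, so there are at most $d$ of them.

The probability that $i$ is selected and $z^i$ lies in a given set is at most $\sigma\kappa$ times the probability of that set under $\pi^i$. By Markov's inequality, $k$ is selected and deleted with probability at most

$$\sigma^2\min\{1,\kappa\}\,\kappa\sum_{i<k}\mathbb E_{\pi^i}\min\{1,g_k^2/\alpha^2\}\le\sigma^2\sum_{i<k}\mathbb E_{\pi^i}\psi_u(g_k/\Delta).$$

Here we used $\kappa\min\{1,g^2/\alpha^2\}\le|g/\Delta|^u$ and $\min\{1,\kappa\}\kappa\le(\alpha/\Delta)^2$. Taking the expected number of remaining points gives

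$$\sum_ky_k\le d/\sigma+\sigma\sum_k\sum_{i<k}\mathbb E_{\pi^i}\psi_u(g_k/\Delta).\tag{8}$$

Now use the levels $\kappa_j=2^j/(2H)$, $j\ge0$, for which $\alpha_j=\Delta\kappa_j^{1/u}<1$. There are at most $\iota$ of them. For $|g|\le1$,

$$|g/\Delta|^u\le\frac1{2H}+\sum_j\kappa_j\mathbf 1\{|g|>\alpha_j\}.$$

By the first hypothesis, for each $k$ the numbers $y_k$ sum to at least $1/2$ over all $h$ and $j$. Summing (8) over $h$ and $j$ gives $n/2\le\iota Hd/\sigma+\sigma\iota an$. This rearranges to $n\le16\iota^2aHd$. ∎

### C.3 Proof of Lemma A.3

Expectations are under $\pi$. Lemma A.1 keeps $f^\circ$ and gives $\mathbb E(\mathcal E_hf)^2=O(\beta/n)$ for all survivors.

**The first sample.** Put $y=(V_{f,h+1}-V_{\bar f,h+1})(s_{h+1})$ and $x=\mathcal T_hf_{h+1}-\mathcal T_h\bar f_{h+1}$. For each sign function $\sigma$ in (2), the variable $\sigma(z_h)(x(z_h)-y)$ is centered, is bounded by $2$, and has variance at most $5\eta^2$.

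Apply Lemma D.1 with a union bound over the at most $HN^6$ choices of $h,f_{h+1},\bar f_{h+1},\sigma$ available before filtering. W.h.p. all these variables have empirical mean $O(\zeta)$ in absolute value, where

$$\zeta=\eta\sqrt{\beta/n}+\beta/n .$$

By completeness, some $g_0\in\mathcal D_h$ lies within $2/K\le2/n$ of $x$. The objective (2) is thus $O(\zeta)$ at $g_0$, and hence also at $\hat x_{f,h}$. Taking $\sigma=\mathrm{sign}(\hat x_{f,h}-g_0)$ gives $\widehat{\mathbb E}|\hat x_{f,h}-g_0|=O(\zeta)$. Lemma D.2, applied to all pairs in $\mathcal D_h$, then gives $\mathbb E|\hat x_{f,h}-x|=O(\zeta)$.

Write $\hat e_{f,h}=f_h-\bar f_h-\hat x_{f,h}$ and $c_h=|\hat e_{f^\circ,h}+\mathcal E_h\bar f|\le3$. We have shown

$$\mathbb E|\hat e_{f,h}-(\mathcal E_hf-\mathcal E_h\bar f)|=O(\zeta),\qquad\mathbb Ec_h=O(\zeta).\tag{9}$$

Let $\tau=P\Delta$ and $D_h=\phi_{f,h}-\phi_{f^\circ,h}$, so that $|D_h|\le\min\{2\tau,4\}$. For real $e$ and $\hat e$, we have $|e-\mathrm{clip}(\hat e)|\le|e-\hat e|+e^2/\tau$. Applying this to both estimates in (9) gives

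$$\mathbb E|\mathcal E_hf-D_h|=O\big(\zeta+\beta/(n\tau)\big).$$

Since $\psi_1(a+b)\le4a^2+2|b|$,

$$\mathcal L_{\pi,\Delta}(f)\le\frac4{\Delta^2}\sum_h\mathbb ED_h^2+O\Big(\frac H\Delta\Big(\zeta+\frac\beta{n\tau}\Big)\Big).\tag{10}$$

**The second sample.** One trajectory contributes the factor $e^{-\mu Y}$ to $X(f)$, where

$$Y=\sum_h\big[D_h^2+2D_h(\phi_{f^\circ,h}+\mathcal E_h\bar f+\xi_h)\big],\qquad\xi_h=\mathrm{td}_h(\bar f)-\mathcal E_h\bar f(z_h).$$

Clipping is the projection onto an interval that contains $\phi_{f,h}$. Therefore $D_h(\phi_{f^\circ,h}-\hat e_{f^\circ,h})\ge0$, and

$$Y\ge\sum_h\big[D_h^2+2D_h\xi_h-4\tau c_h\big].$$

Each $\xi_h$ is a martingale difference whose conditional range has length at most $1$. Hoeffding's lemma gives

$$\mathbb E\exp\Big(-4\mu\sum_hD_h\xi_h-2\mu^2\sum_hD_h^2\Big)\le1 .$$

The choice of $n$ ensures $\mu\le1/2$ and $\mu\le1/(2P\tau)\le1/(24H\tau)$. So $A_1=\mu\sum_hD_h^2$ and $A_2=8\mu\tau\sum_hc_h$ both lie in $[0,1]$. By Cauchy–Schwarz,

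$$\mathbb Ee^{-\mu Y}\le\big(\mathbb Ee^{-A_1+A_2}\big)^{1/2}\le\big(1-\mathbb EA_1/2+2\mathbb EA_2\big)^{1/2}\le e^{-\mathbb EA_1/4+\mathbb EA_2}.$$

Multiply over the $n$ trajectories, and use $n\mu=16\kappa/\Delta^2$, (9) and (10). This gives

$$\log\mathbb EX(f)\le-\kappa\mathcal L_{\pi,\Delta}(f)+O\Big(\frac{\kappa HP\eta}\Delta\sqrt{\frac\beta n}+\frac{\kappa HP\beta}{n\Delta}+\frac{\kappa H\beta}{nP\Delta^2}\Big).$$

We have $n\ge\kappa/\Delta^2$, $n\ge\kappa P^2/\Delta$ and $\kappa\eta^2\le\beta/P^4$. Each of the three error terms is therefore at most $H\beta/P$. By the choice of $P$, the total error is at most $\omega$. ∎

### C.4 Proof of Lemma A.4

There are at most $1+T(\iota+2)+S$ batches. The initial batch contributes $O(\sqrt\beta/\epsilon)$ to $R$ and $O(\beta/\epsilon)$ to $\Gamma$.

The replay batch of iteration $t$ has size $O\big(w\lambda b(t)^2(\epsilon^{-2}+P^2/\epsilon)\big)$. Its labels sum to $O\big(w\lambda b(t)^2(\epsilon^{-1}+P^2)\big)$. Since $\lambda\ge\iota$ and the scales are geometric, the evaluations of that iteration contribute at most a constant times as much to each budget. We have

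$$\sum_tb(t)\le\iota T,\qquad\sum_tb(t)^2\le2T^2,\qquad w\lambda T^2=S\lambda T=\widetilde O(\Lambda).$$

So Steps 2 and 4 contribute $\widetilde O(\sqrt{\Lambda/\epsilon^2+\Lambda P^2/\epsilon})$ to $R$ and $\widetilde O(\Lambda/\epsilon+\Lambda P^2)$ to $\Gamma$. Step 3 contributes at most $2S\sqrt{n_0}$ to $R$ and $2Sn_0$ to $\Gamma$. The claim follows because $\Lambda P^2\le\Xi$.

In the plain variant, each of the $\widetilde O(Hd)$ batches has size at most $n_{\max}$, and its labels sum to $O(H\beta/\epsilon)$. ∎

### C.5 Proof of Lemma A.5

Extend the participation sequence arbitrarily beyond $K$. Since $p_m\ge p$ for all agents, a job is handed out exactly when $U_k<p$.

Job lengths are fixed at the start of a stage. Given the past, which reports are accepted therefore depends only on the participation sequence, the variables $U_k$ and the random job indices. It does not depend on the data collected in the stage. This proves the claim about the distribution.

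**Sizes of the stages.** A cut batch has $g\le2\sqrt{nM/L}$ and $\ell\le\sqrt{nL/M}+1$. Over all cut batches, $\sum g\le2\rho M$ and $\sum\ell\le\rho L$.

Each accepted local job except possibly the last either uses at least $L/M$ episodes or is followed by a batch of at least that size. We can thus charge it a separate portion $\sqrt{L/M}$ of $R$. So there are at most $1+R\sqrt{M/L}\le\rho M$ local stages. Over all stages,

$$\sum g\le3\rho M,\qquad\sum\ell\le3\rho L.\tag{11}$$

**Duration.** Consider the first $k_*=2M\ell+32\iota gL$ episodes of a stage. Split each agent's episodes among them into consecutive segments of length $2\ell$, and discard the remainders. At least $16\iota gL/\ell$ segments remain.

Fix a job. Consider the event that a segment contains exactly one $U_k<p$, that it lies in the first half, and that this job is drawn there. Since $p\ell\le1/2$, its probability is

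$$\ell p(1-p)^{2\ell-1}/g\ge\ell/(16gL).$$

These events are independent across segments. Each of them causes the job to be reported within its segment, unless the stage has already ended. So the job is unreported after $k_*$ episodes with probability at most $e^{-\iota}$. Summing $k_*$ with (11) bounds the length of the phase.

**Number of jobs.** By Lemma D.2, w.h.p. each job is handed out

$$O(\iota+k_*p/g)=O\big(\iota+M\ell/(gL)\big)\tag{12}$$

times. With (11), the total is $O(\iota\rho M)$.

**Gaps.** A cut batch with $nL<M$ has $\ell=1$. All such batches together contribute at most the number of jobs handed out.

Any other cut batch has $M\ell/(gL)\le M\ell^2/(nL)\le4$. By (12), each of its episodes is run $O(\iota)$ times. These batches contribute $O(\iota\Gamma)$.

By (12), each local job is handed out at most $c=O(\iota)$ times. At local stage $s$, imagine the first $c$ copies run to completion. Their label sums $Y_{s,1},\dots,Y_{s,c}$ lie in $[0,\Gamma]$. They have the same conditional mean $y_s$ as the label sum of the accepted copy.

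The accepted label sums add up to at most $\Gamma$, so Lemma D.2 gives $\sum_sy_s=O(\iota\Gamma)$. A second application gives $\sum_sY_{s,i}=O(\iota\Gamma)$ for each $i\le c$. Local jobs thus contribute $O(\iota^2\Gamma)$. ∎

*Remark C.1.* One may instead cut every batch into jobs and use $M'=M+G$ in place of $M$ throughout. Then $g\le\sqrt{nM'/L}+1$, so (11) holds with $M'$, and the rest of the proof is unchanged. Agents now download only policies and rates. Since $HdG=\widetilde O(\Xi)$, the regret bound of Theorem 4.1(i) still holds, with $\widetilde O(M+Hd)$ rounds.

## D Technical Lemmas

The following facts are standard.

**Lemma D.1 (Freedman's inequality).** *Let $X_j$ be martingale differences with $|X_j|\le A$, and fix $0<\mu\le1/A$. With probability at least $1-e^{-x}$, for all $n$,*

$$\sum_{j\le n}X_j\le\mu\sum_{j\le n}\mathbb E[X_j^2\mid\text{past}]+x/\mu .$$

*In particular, if the variables are independent with variance at most $\sigma^2$, then the mean of $n$ of them is $O(\sigma\sqrt{x/n}+Ax/n)$ in absolute value with probability at least $1-2e^{-x}$.*

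**Lemma D.2.** *Let $X_j\in[0,A]$ be adapted, with conditional means $y_j$. With probability at least $1-2e^{-x}$, all partial sums satisfy*

$$\sum X_j\le2\sum y_j+2Ax,\qquad\sum y_j\le2\sum X_j+2Ax .$$

Both lemmas follow from the maximal inequality for nonnegative supermartingales. The first uses $e^z\le1+z+z^2$ on $[-1,1]$. The second uses $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

**Lemma D.3.** *For all $f,f'$, $h$ and $s$,*

$$v(f)-J(\pi_f)=\sum_h\mathbb E_{\pi_f}\mathcal E_hf(z_h),$$

$$(V_{f,h}-V_{f',h})(s)\le\mathbb E_{\pi_f}\Big[\sum_{j\ge h}(\mathcal E_jf-\mathcal E_jf')(z_j)\,\Big|\,s_h=s\Big].$$

*Proof.* Under $\pi_f$ we have $f_h(z_h)=V_{f,h}(s_h)$, so the first sum telescopes. For the second claim, let $z=(s,\pi_{f,h}(s))$. Then

$$(V_{f,h}-V_{f',h})(s)\le(f_h-f'_h)(z)=(\mathcal E_hf-\mathcal E_hf')(z)+\mathbb P_h(V_{f,h+1}-V_{f',h+1})(z).$$

Iterating this inequality over $h$ finishes the proof. ∎
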